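# Revenue Sharing with GenAI: A Short Proof by Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Keinan and Ben-Porat study a platform that pays a fraction of its GenAI revenue to creators, in proportion to the content they share. Their main theorem concerns strongly convex production costs. On any fixed instance, a grid search over this fraction finds, in time $O(1/\varepsilon^2)$, an $\varepsilon$-approximate full-sharing equilibrium whose revenue is at most $\varepsilon$ below that of any exact one. We give a short, self-contained proof, in the same model and with the same tolerance in the algorithm's stability test. The key observation is that a larger fraction raises every creator's equilibrium quality and utility. Rounding the fraction upward therefore preserves a full-sharing equilibrium exactly, and no sensitivity analysis of the equilibrium is needed. Under the same assumptions, we also obtain the revenue guarantee with an exact equilibrium.

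## 1 Introduction

A platform that trains Generative AI (GenAI) on its creators' work asks them to strengthen a competitor. In the model of Keinan and Ben-Porat [7], it compensates them with a fraction $\rho$ of its GenAI revenue. Each creator then chooses a content quality and how much content to share. The platform seeks the most profitable $\rho$ that induces a *full-sharing equilibrium* (FSE), in which all creators voluntarily share everything.

The main theorem of [7] shows that a grid search solves this problem approximately. Its proof bounds how far the equilibrium moves when $\rho$ is rounded to the grid. To do so, it uses a quadratic-form inequality, Rosen's theorem [10], the Implicit Function Theorem with a bound on an inverse Jacobian, and a chain of Lipschitz estimates. The runtime relies on a convergence theorem for mirror descent [3]. This leads to our question: *Is it enough to know the direction in which the equilibrium moves?*

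### 1.1 Our Contribution

We show that it is, and obtain a simpler proof of the following result [7, Theorem 8].

**Theorem 1** (Informal version of Theorem 5). *For any instance with strongly convex costs, the grid search of [7] returns an allocation that induces an $\varepsilon$-FSE and earns at most $\varepsilon$ less than any FSE. With the stability test performed up to a tolerance, as in [7], it takes time $O(1/\varepsilon^2)$, where the constant depends on the instance.*

The proof assigns each creator an *asking price*, which increases with that creator's quality and share of total quality. Comparing asking prices shows that equilibrium qualities and utilities rise with $\rho$. The payoff from withholding can only fall, so every value above a feasible $\rho$ is feasible. The same comparison lets us compute the equilibrium by repeatedly raising the quality of the creator who asks least.

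Apart from elementary calculus, we use only Brouwer's fixed-point theorem, once, for existence. Strong convexity is needed for the runtime alone. As a by-product, for strongly convex costs, a small increase of the output yields an exact FSE (Proposition 9).

### 1.2 Related Work

When sharing is mandatory, the creators play a Cournot game with isoelastic demand, which includes the Tullock contest. Writing first-order conditions in terms of shares is classical for such games [4, 11]. Von Mouche and Sato [9] treat uniqueness and computation for a class containing these demand functions, and Cowan [5] studies how demand shifts affect output, price and profits. Yao et al. [12] introduced the underlying competition between creators and GenAI.

The closest work is [7], which contains the only earlier proof of Theorem 1 that we know. We take from it the model, the outer algorithm, the reduction to binary sharing and bounded qualities, and the grid test for deviations. It also shows that the withholding payoff decreases in the rivals' quality. Our Proposition 4(ii) is a variant of its Theorem 5, and our Lemma 6 is the part of its Lipschitz analysis that we still need. It proves monotonicity of total quality for identical power costs [7, Proposition 7], but does not show that feasibility is monotone in $\rho$.

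Two of our devices come from elsewhere. Comparing positive vectors at the coordinate of largest ratio is a standard uniqueness argument, used for example by Yates [13] and Kennan [8]. Raising the cheapest coordinate in small steps is the idea of marginal allocation [6]. For integer Cournot games and contests, nested binary search is an alternative [1, 2].

## 2 Model

We recall the baseline model of [7].

**Creators.** Each of $n\ge2$ creators chooses a quality $x_i\ge0$ and a sharing level $s_i\in[0,1]$. The cost $c_i$ is non-decreasing, twice differentiable and strictly convex, with $c_i(0)=0$, $c_i'(0^+)=0$, and $c_i'(z)\to\infty$ as $z\to\infty$. It is *$\beta$-strongly convex*, for $\beta>0$, if $c_i'(b)-c_i'(a)\ge\beta(b-a)$ whenever $a\le b$.

We write $X=\sum_i x_i$ for the total quality of a profile $\mathbf x$, and likewise $\bar X$ and $X^\star$ for $\bar{\mathbf x}$ and $\mathbf x^\star$. Creator $i$'s *share* is $q_i(\mathbf x)=x_i/X$. Inequalities between profiles are coordinatewise.

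**Revenue and utilities.** The parameters are $\mu>0$, $\alpha>0$ and $\gamma\in[0,1]$. Traffic $\mu X^\gamma$ is divided in proportion to quality among the creators and a GenAI system of quality $\alpha\,\mathbf x^\top\mathbf s$. The platform commits to $\rho\in[0,1]$ and distributes that fraction of the GenAI's revenue in proportion to $x_is_i$. In the resulting game $G(\rho)$, creator $i$ has utility
$$U_i(\mathbf x,\mathbf s;\rho)=\mu X^\gamma\,\frac{x_i(1+\alpha\rho s_i)}{X+\alpha\,\mathbf x^\top\mathbf s}-c_i(x_i).$$
All revenues are zero at $\mathbf x=\mathbf 0$. Put $K=\mu(1+\alpha\rho)/(1+\alpha)$, which increases from $\mu/(1+\alpha)$ to $\mu$ with $\rho$. Under full sharing, creator $i$'s utility and the platform's revenue are
$$U_i(\mathbf x,\mathbf 1;\rho)=KX^{\gamma-1}x_i-c_i(x_i),\qquad U_P(\mathbf x,\rho)=(\mu-K)X^\gamma.$$
We call $p=KX^{\gamma-1}$ the *price* of a unit of quality.

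### 2.1 Solution Concepts

**Definition 1** (FSE). A profile $(\mathbf x,\mathbf 1)$ is an *$\varepsilon$-FSE* of $G(\rho)$ if no creator $i$ gains more than $\varepsilon$ by changing $(x_i,s_i)$. An *FSE* is a $0$-FSE.

**Definition 2** (ESE). A profile $\mathbf x$ is an *enforced sharing equilibrium* (ESE) of $G(\rho)$ if no creator $i$ gains by changing only $x_i$ in $(\mathbf x,\mathbf 1)$.

The quality profile of every FSE is an ESE.

## 3 FSE Analysis

Subsection 3.1 shows that the ESE is unique and rises with $\rho$. Subsection 3.2 deduces that the values of $\rho$ inducing an FSE form an interval. Proofs omitted from the main text appear in full in the appendices.

Throughout, fix $M\ge1$ and then $m\in(0,1)$ such that, for all $i$,
$$c_i(M)>\mu M,\qquad c_i'(m)<\frac{\mu\,(nM)^{\gamma-1}}{2(1+\alpha)}.\tag{1}$$
The assumptions on costs allow this choice. By convexity, $c_i'(z)\ge c_i(z)/z>\mu$ for all $z\ge M$.

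### 3.1 Best Responses and Monotonicity of ESE

Suppose that the other creators share fully and have total quality $y>0$. Playing $(z,s)$ gives creator $i$ the utility $u_i(z,s,y)=r(z,s,y)-c_i(z)$, where
$$r(z,s,y)=\frac{\mu z(z+y)^\gamma(1+\alpha\rho s)}{(1+\alpha s)z+(1+\alpha)y}\ \le\ \mu z(z+y)^{\gamma-1}\ \le\ \mu z^\gamma.\tag{2}$$
Thus $z\ge M$ gives negative utility, while $z=0$ gives zero. As a function of $s$, the revenue $r$ is a ratio of affine functions and hence monotone. The largest gain from a deviation at a positive profile is therefore
$$\phi(\mathbf x,\rho)=\max_i\ \max_{z\in[0,M],\ s\in\{0,1\}}\big[u_i(z,s,X-x_i)-u_i(x_i,1,X-x_i)\big].\tag{3}$$

For a positive profile $\mathbf x$, define creator $i$'s *asking price* by
$$\pi_i(\mathbf x)=\frac{c_i'(x_i)}{1-(1-\gamma)q_i(\mathbf x)}.$$
The denominator is positive because $n\ge2$. The asking price does not depend on $\rho$, and
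$$\bar x_i>x_i\ \text{ and }\ q_i(\bar{\mathbf x})\ge q_i(\mathbf x)\quad\Longrightarrow\quad\pi_i(\bar{\mathbf x})>\pi_i(\mathbf x).\tag{4}$$

**Lemma 2.** *Every $G(\rho)$ has an ESE. Every ESE $\mathbf x$ lies in $(m,M)^n$ and satisfies $\pi_i(\mathbf x)=p$ for all $i$, where $p$ is its price.*

The equations $\pi_i(\mathbf x)=p$ are the first-order conditions. Together with (4), they let us compare any two equilibria.

**Lemma 3.** *Let $\rho\le\bar\rho$, and let $\mathbf x,\bar{\mathbf x}$ be ESEs of $G(\rho),G(\bar\rho)$ with prices $p,\bar p$. Then $\mathbf x\le\bar{\mathbf x}$, $p\le\bar p$, and, for all $i$,*
$$U_i(\bar{\mathbf x},\mathbf 1;\bar\rho)\ge U_i(\mathbf x,\mathbf 1;\rho)+m(\bar p-p).$$

Taking $\rho=\bar\rho$ shows that the ESE is unique. We denote it by $\mathcal X(\rho)$ and write $R(\rho)=U_P(\mathcal X(\rho),\rho)$.

### 3.2 Existence of FSE

Say that $\rho$ *induces an $\varepsilon$-FSE* if $\phi(\mathcal X(\rho),\rho)\le\varepsilon$. Call $\rho$ *feasible* if it induces an FSE.

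**Proposition 4.** *Let $0\le\rho\le\bar\rho\le1$.*

*(i) If $\rho$ is feasible, then so is $\bar\rho$.*

*(ii) If $\rho\ge1-m/(2M)$, then $\rho$ is feasible.*

*(iii) $R(\bar\rho)\ge R(\rho)-\mu nM(\bar\rho-\rho)$.*

Part (i) replaces the sensitivity analysis of [7]. After $\rho$ rises, a creator who shares earns at least as much as before. A creator who withholds still receives no payment and faces stronger rivals.

## 4 The Platform's Revenue Maximization Problem

### 4.1 Formulation

The platform's benchmark is
$$\mathrm{OPT}=\sup\{R(\rho):\rho\text{ is feasible}\}.$$
The set is nonempty by Proposition 4(ii). As in [7], arithmetic, powers, and evaluations of $c_i$ and $c_i'$ take unit time. Constants of the instance, such as $m$, $M$ and $\beta$, are available to the algorithm.

### 4.2 Algorithm

> **Algorithm 1** (Keinan and Ben-Porat). *Input:* an instance, $\delta$ and $\eta$.
>
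> 1. Set $\hat\rho\gets0$ and $\hat U\gets0$.
> 2. For $t=1,\dots,N$, where $N=\lceil1/\delta\rceil$, do Lines 3–6.
> 3. Set $\rho\gets t/N$.
> 4. Find $\mathbf x$ with $\|\mathbf x-\mathcal X(\rho)\|_2\le\delta$.
> 5. If $(\mathbf x,\mathbf 1)$ is an $\eta$-FSE of $G(\rho)$ and $U_P(\mathbf x,\rho)>\hat U$, then
> 6. set $\hat U\gets U_P(\mathbf x,\rho)$ and $\hat\rho\gets\rho$.
> 7. Return $\hat\rho$.

The implementation in [7] performs the stability test of Line 5 with a tolerance: it accepts every $\eta$-FSE and accepts only $3\eta$-FSEs. We call any such test *admissible*. The exact test is one example.

**Theorem 5.** *Fix an instance. There is a constant $A$ such that the following hold for all $\varepsilon>0$, with $\delta=\varepsilon/A$ and $\eta=\varepsilon/4$.*

*(a) Every execution of Algorithm 1 with an admissible test returns a value $\hat\rho$ that induces an $\varepsilon$-FSE and satisfies $R(\hat\rho)\ge\mathrm{OPT}-\varepsilon$.*

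*(b) If the costs are $\beta$-strongly convex, such an execution can be implemented in time $O(A^2B/\varepsilon^2)$, where $B$ depends only on the instance. (For $\varepsilon>A$ the loop runs once, and the bound is read as $O(B)$.)*

The constants are explicit. Set
$$L=\frac{4\mu M}{m}+\max_i c_i'(2M),\qquad \nu=\frac m{nM},\qquad\kappa=\mu(nm)^{\gamma-2}.$$
By Lemma 2, every equilibrium share is at least $\nu$. We take
$$A=8nML,\qquad B=\frac{n^2M(1+\kappa/\beta)}{\nu}.$$

### 4.3 Proof of Theorem 5

Two auxiliary lemmas deal with Line 4, each for a fixed $\rho$. The first bounds the effect of its error.

**Lemma 6.** *For $s\in\{0,1\}$, $z\in[0,2M]$ and $y\ge m/2$, the partial derivatives of $u_i(z,s,y)$ in $z$ and $y$ are at most $L$ in absolute value. Consequently, if $\|\mathbf x-\mathcal X(\rho)\|_2\le\delta\le m/2$, then replacing $\mathcal X(\rho)$ by $\mathbf x$ changes each of $\phi(\cdot,\rho)$ and $U_P(\cdot,\rho)$ by at most $2nL\delta$.*

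The second implements Line 4 greedily. Let $\mathbf e_i$ be the $i$th unit vector, and let $h=\nu\delta/(1+\kappa/\beta)$.

> **Algorithm 2.** Start at $\mathbf x=m\mathbf 1$. While
> $$\min_i\pi_i(\mathbf x+h\mathbf e_i)<K(X+\delta)^{\gamma-1},$$
> add $h$ to a coordinate attaining the minimum. Return $\mathbf x$.

**Lemma 7.** *Suppose the costs are $\beta$-strongly convex on $[m,M]$. From any start with $m\mathbf 1\le\mathbf x\le\mathcal X(\rho)$, Algorithm 2 maintains $\mathbf x\le\mathcal X(\rho)$. It stops within $nM/h$ steps, with $\|\mathbf x-\mathcal X(\rho)\|_2\le\delta$.*

We now prove the theorem. At an ESE, utilities are nonnegative, deviations pay at most $\mu M$, and the platform's revenue lies in $[0,\mu nM]$. So any output satisfies (a) when $\varepsilon\ge\mu nM$. In Steps 1 and 2 we assume $\varepsilon<\mu nM$. The choice of $A$ then gives
$$\delta\le\frac m{2M},\qquad 2nL\delta\le\eta,\qquad\mu nM\delta\le\eta.$$
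By Lemma 6, the error in Line 4 changes $\phi$ and $U_P$ by at most $\eta$. In particular, every feasible grid point passes the stability test.

**Step 1: Stability.** Since $\delta\le1/2$, we have $N\ge2$. The grid point $1-1/N$ is feasible by Proposition 4(ii), and its computed revenue is positive. Hence Line 6 runs at least once, so $\hat\rho$ passed the test. Therefore $\phi(\mathcal X(\hat\rho),\hat\rho)\le3\eta+\eta=\varepsilon$.

**Step 2: Revenue.** Let $\rho^\star$ be feasible, and let $\rho$ be the smallest grid point with $\rho\ge\rho^\star$. By Proposition 4(i), $\rho$ is feasible and so passes the test. The final value of $\hat U$ is thus at least $R(\rho)-\eta$. Since $\rho-\rho^\star\le\delta$, Proposition 4(iii) gives
$$R(\hat\rho)\ge\hat U-\eta\ge R(\rho)-2\eta\ge R(\rho^\star)-3\eta.$$
Taking the supremum over $\rho^\star$ proves (a).

**Efficient computation.** Use Algorithm 2 in Line 4. Each step takes time $O(n)$, so a call takes time $O(n+B/\delta)$.

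In Line 5, evaluate (3) with $z$ restricted to a grid of spacing at most $\eta/L=2nM\delta$, and accept if the result is at most $\eta$. By Lemma 6, the result lies between $\phi(\mathbf x,\rho)-\eta$ and $\phi(\mathbf x,\rho)$. The test is therefore admissible, and it takes time $O(n+1/\delta)$.

Since $B\ge n$, the $N$ iterations take time $O(B/\delta^2)=O(A^2B/\varepsilon^2)$ when $\delta\le1$, and $O(B)$ otherwise. This proves (b). ∎

### 4.4 Refinements for Power Cost Functions

For power costs, [7, Proposition 9] gives $A=O(n^2)$ and $B=O(n)$, for a runtime of $O(n^5/\varepsilon^2)$. Our $B$ is larger. However, monotonicity lets each call of Algorithm 2 resume from the previous output, so the total is no worse.

**Proposition 8.** *Let $c_i(z)=a_iz^\theta$, with $\theta\in(1,2]$ and $0<a_{\min}\le a_i\le a_{\max}$. Regard $\mu,\alpha,\gamma,\theta,a_{\min},a_{\max}$ as constants. For $\varepsilon\le1$, the guarantees of Theorem 5(a) can be achieved in time $O(n^5/\varepsilon+n^4/\varepsilon^2)$.*

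## 5 Extension to Exact Equilibria

Theorem 5 leaves creators an incentive of up to $\varepsilon$ to withhold. A slightly larger payment removes it.

**Proposition 9.** *Suppose the costs are $\beta$-strongly convex, and let*
$$C=\frac{1+\alpha}{\alpha\mu m}\Big(nM+\frac\mu{\beta m}\Big).$$
*If $\rho$ induces an $\varepsilon$-FSE, then $\min\{1,\rho+C\varepsilon\}$ is feasible.*

Now run Algorithm 1 with accuracy $\varepsilon'=\varepsilon/(1+\mu nMC)$ and return $\min\{1,\hat\rho+C\varepsilon'\}$. This value induces an exact FSE. By Proposition 4(iii), its revenue is at least $\mathrm{OPT}-\varepsilon$. The runtime on a fixed instance remains $O(1/\varepsilon^2)$.

## 6 Discussion and Future Work

Comparison (4) gives uniqueness of the ESE, justifies rounding $\rho$ upward, and keeps the greedy procedure below the equilibrium. The argument relies on proportional allocation, linear GenAI quality, and traffic driven by human content. We do not address the model variants in [7, Section 6]. It would be interesting to know which of them also have an interval of feasible allocations.

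## A Omitted Proofs from Section 3

**Proof of Lemma 2.** The zero profile is not an ESE, since $Kz^\gamma\ge Kz>c_i(z)$ for small $z>0$. At any other profile, creator $i$'s marginal utility under full sharing is
$$v_i(\mathbf x)=KX^{\gamma-1}\big(1-(1-\gamma)q_i(\mathbf x)\big)-c_i'(x_i).$$
This is positive if $x_i=0$. It is decreasing in $x_i$, because its first term is a product of nonnegative non-increasing factors. Hence the ESEs are exactly the positive profiles with $v_i(\mathbf x)=0$, or equivalently $\pi_i(\mathbf x)=p$, for all $i$.

Two sign conditions follow from (1).

- If $x_i\ge M$, then $v_i(\mathbf x)\le\mu-c_i'(x_i)<0$.
- If $\mathbf x\in(0,M]^n$ has a smallest coordinate $x_i\le m$, then $q_i(\mathbf x)\le1/2$, and so $v_i(\mathbf x)\ge\frac K2(nM)^{\gamma-1}-c_i'(m)>0$.

Thus every ESE lies in $(m,M)^n$.

Brouwer's theorem states that a continuous map from a nonempty compact convex subset of $\mathbb R^n$ to itself has a fixed point. Apply it on $[m,M]^n$ to the map that replaces each $x_i$ by $x_i+v_i(\mathbf x)$, truncated to $[m,M]$. By the sign conditions, no coordinate of a fixed point equals $m$ or $M$. All $v_i$ therefore vanish there, so the fixed point is an ESE. ∎

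**Proof of Lemma 3.** We first show that, for any two ESEs and regardless of their parameters, $p\le\bar p$ implies $\mathbf x\le\bar{\mathbf x}$. Let $\lambda=\max_j x_j/\bar x_j$ be attained at $i$. Then $X\le\lambda\bar X$, so $q_i(\mathbf x)\ge q_i(\bar{\mathbf x})$. If $\lambda>1$, then (4) gives $p=\pi_i(\mathbf x)>\pi_i(\bar{\mathbf x})=\bar p$. This proves the implication.

Now let $\rho\le\bar\rho$, with corresponding constants $K\le\bar K$. If $\bar p<p$, the implication with the roles exchanged gives $\bar X\le X$. Then $\bar p=\bar K\bar X^{\gamma-1}\ge KX^{\gamma-1}=p$, a contradiction. Hence $p\le\bar p$ and $\mathbf x\le\bar{\mathbf x}$.

Finally, $c_i'(z)\le\pi_i(\bar{\mathbf x})=\bar p$ for $z\le\bar x_i$. Therefore
$$\bar p\,\bar x_i-c_i(\bar x_i)\ \ge\ \bar p\,x_i-c_i(x_i)\ \ge\ p\,x_i-c_i(x_i)+m(\bar p-p).\qquad∎$$

**Proof of Proposition 4.** Deviations with $s=1$ are unprofitable at an ESE, so by (3) only $s=0$ matters. The revenue from withholding is
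$$r(z,0,y)=\frac{\mu}{1+\alpha w}\,z(z+y)^{\gamma-1},\qquad\text{where } w=\frac y{z+y}.\tag{5}$$
It is independent of $\rho$ and non-increasing in $y$.

(i) Pass from $\mathcal X(\rho)$ to $\mathcal X(\bar\rho)$. By Lemma 3, each creator's equilibrium utility weakly rises, and so does the rivals' total $y$. Every withholding payoff thus weakly falls, and withholding remains unprofitable.

(ii) At the ESE, $y\ge m$, so $w\ge m/(2M)\ge1-\rho$ for all $z\le M$. Hence $(1+\alpha\rho)(1+\alpha w)\ge1+\alpha$, that is, $\mu/(1+\alpha w)\le K$. By (5), $r(z,0,y)\le Kz(z+y)^{\gamma-1}=r(z,1,y)$, so withholding is unprofitable too.

(iii) Let $X\le\bar X$ be the two equilibrium totals. Since $\bar K-K\le\mu(\bar\rho-\rho)$ and $X^\gamma\le nM$,
$$R(\bar\rho)=(\mu-\bar K)\bar X^\gamma\ge(\mu-\bar K)X^\gamma\ge R(\rho)-\mu nM(\bar\rho-\rho).\qquad∎$$

## B Omitted Proofs from Section 4

**Proof of Lemma 6.** Let $D$ be the denominator in (2). For $z>0$,
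$$\frac{\partial_zr}{r}=\frac1z+\frac\gamma{z+y}-\frac{1+\alpha s}D\in\Big[0,\frac2z\Big],\qquad\frac{\partial_yr}{r}=\frac\gamma{z+y}-\frac{1+\alpha}D\in\Big[-\frac1y,\frac1y\Big].$$
By (2), $|\partial_zr|\le2\mu y^{\gamma-1}\le4\mu/m$ and $|\partial_yr|\le\mu z^\gamma/y\le4\mu M/m$. These bounds extend to $z=0$ by continuity. Adding the bound $c_i'(z)\le c_i'(2M)$ proves the first claim.

Both $\mathbf x$ and $\mathcal X(\rho)$ lie in $[m/2,2M]^n$, and their $\ell_1$ distance is at most $n\delta$. Each of the two terms in (3) thus changes by at most $nL\delta$. So does $U_P$, whose derivative in $X$ lies in $[0,2\mu/m]$. ∎

**Proof of Lemma 7.** Let $\mathbf x^\star=\mathcal X(\rho)$, with price $p^\star$ and shares $q_j^\star$.

*Claim. If $m\mathbf 1\le\mathbf x\le\mathbf x^\star$ and $X+\delta<X^\star$, then $\pi_j(\mathbf x+h\mathbf e_j)<p^\star$ for some $j$.*

Shares sum to one, so we can choose $j$ with $q_j(\mathbf x)\le q_j^\star$. Then
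$$x_j^\star-x_j\ge q_j^\star(X^\star-X)>\nu\delta=h+\kappa h/\beta.$$
Also $q_j(\mathbf x+h\mathbf e_j)\le q_j^\star+h/(nm)$ and $p^\star/(nm)\le\kappa$. Using strong convexity, Lemma 2, and these two bounds in turn,
$$\begin{aligned}c_j'(x_j+h)&<c_j'(x_j^\star)-\kappa h\\&=p^\star\big(1-(1-\gamma)q_j^\star\big)-\kappa h\\&\le p^\star\big(1-(1-\gamma)q_j(\mathbf x+h\mathbf e_j)\big).\end{aligned}$$
This proves the claim.

Suppose that $\mathbf x\le\mathbf x^\star$ and the algorithm raises coordinate $i$. Then $\pi_i(\mathbf x+h\mathbf e_i)<p^\star$. This follows from the claim if $X+\delta<X^\star$, and from the loop condition otherwise. If $x_i+h>x_i^\star$, then $i$'s new share would be at least $q_i^\star$, and (4) would give the opposite inequality. So $\mathbf x\le\mathbf x^\star$ is preserved, and there are at most $nM/h$ steps.

While $X+\delta<X^\star$, we have $p^\star\le K(X+\delta)^{\gamma-1}$, so by the claim the loop continues. At termination, therefore, $\|\mathbf x-\mathbf x^\star\|_2\le X^\star-X\le\delta$. ∎

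**Proof of Proposition 8.** Start each call of Algorithm 2 after the first from the previous output, as Lemmas 3 and 7 permit. All calls together then take at most $nM/h$ steps. The total time is $O(B/\delta+1/\delta^2)=O(AB/\varepsilon+A^2/\varepsilon^2)$.

For power costs we may take $M$ constant, and the costs are $\beta$-strongly convex on $(0,M]$ for a constant $\beta$. After Lemma 2, the numbers $m\in(0,1)$ and $\nu$ are used only as lower bounds on equilibrium qualities and shares. We may thus substitute better bounds.

At an ESE, the largest creator's first-order condition gives $\theta a_{\min}(X/n)^{\theta-1}\le\mu X^{\gamma-1}$. Hence $X=O(n^{(\theta-1)/(\theta-\gamma)})$. The smallest creator's condition gives $\theta a_{\max}x_i^{\theta-1}\ge KX^{\gamma-1}/2$. Hence
$$x_i=\Omega\big(n^{-(1-\gamma)/(\theta-\gamma)}\big)=\Omega(1/n),\qquad x_i/X=\Omega(1/n),$$
uniformly in $\rho$. Taking $m,\nu=\Theta(1/n)$ gives $\kappa=O(1)$, $A=O(n^2)$ and $B=O(n^3)$. ∎

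## C Omitted Proofs from Section 5

**Proof of Proposition 9.** The value $1$ is feasible, so assume $\bar\rho=\rho+C\varepsilon\le1$, and use the notation of Lemma 3. Summing the first-order conditions gives $\sum_ic_i'(x_i)=(n-1+\gamma)p$, and likewise for $\bar{\mathbf x}$. Since $\mathbf x\le\bar{\mathbf x}$, strong convexity yields $\beta(\bar X-X)\le n(\bar p-p)$.

Now $K=pX^{1-\gamma}$, and $X^{1-\gamma}$ is concave in $X$. Therefore
$$\frac{\mu\alpha}{1+\alpha}\,C\varepsilon=\bar K-K\le(\bar p-p)\bar X^{1-\gamma}+\frac KX(\bar X-X)\le\Big(nM+\frac\mu{\beta m}\Big)(\bar p-p).$$
By the choice of $C$, this says that $m(\bar p-p)\ge\varepsilon$. Every equilibrium utility thus rises by at least $\varepsilon$, by Lemma 3. No withholding payoff rises, by (5). Withholding gained at most $\varepsilon$ at $\rho$, so it gains nothing at $\bar\rho$. ∎
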